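# On the Linear Capacity Region of the Layered Packet Erasure Broadcast Channel with One-Sided Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the two-user Layered Packet Erasure Broadcast Channel (LPE-BC), a deterministic model of fading. The transmitter learns the past states of user 1, but not necessarily those of user 2, and the receivers know all states. The main result is a converse for linear codes of any packet length, under any memoryless fading law: no such code serves user 1 with less interference at user 2 than uncoded retransmission across layers does. This determines the linear capacity region when at least half of the layers are never erased, and for every fading law when user 1 must decode both messages. The region can have infinitely many corner points.

A second outer bound holds for all codes. It shows that one-sided feedback can be strictly worse than two-sided feedback with only two layers and independent users, whereas the two are known to be equivalent with one layer. On a fading Gaussian channel the loss can grow linearly in log SNR. Whether nonlinear codes can exceed the linear region remains open.

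## I. Introduction

A wireless downlink is commonly described by a Broadcast Channel (BC) with fading and Gaussian noise. The transmitter often learns the fading only after it has changed. Feedback about the past can nevertheless enlarge the capacity region of a BC [1], [2]. Since feedback is costly, it matters whether every user has to provide it.

Tse and Yates [3] introduced the Layered Packet Erasure BC (LPE-BC), in which each user receives a random number of the most significant layers of the input. They found its two-user capacity region without feedback and used it to approximate that of the fading Gaussian BC. Li, Tuninetti and Devroye [4] added state feedback from all users. They proved an outer bound and proposed schemes in which a packet lost on one layer is repaired on another. Wang and Han [5] determined the feedback capacity region of two-user erasure BCs with several inputs, using packets that are mixed before their first transmission. The schemes in [4] and [5] rely on knowing what each user has overheard.

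For a single layer, the two-user feedback capacity region was found in [6]. Lin, Wang and Vahid [7] then showed that, with independent erasures, feedback from one user achieves the whole region. Packets for that user are repeated until they arrive, and coded packets for the silent user are added to the repetitions. This paper asks what becomes of that result when the fading has several levels.

*Contributions.* Let $\mathsf Q$ be the number of layers and $c$ the number that are never erased at either user.

1. For every fading law, linear codes are bounded by a region defined through the retransmissions of a single uncoded packet (Theorem 2). This gives the linear capacity region when $2c\ge \mathsf Q$, and for every law when user 1 decodes both messages (Theorem 5). Noisy or occasional reports from user 2 are also covered.
2. We give an outer bound for all codes that uses the silence of user 2 (Theorem 3). Suppose the users are independent and each receives every fading layer with probability strictly between 0 and 1. Then one-sided feedback attains the sum capacity of noncausal state knowledge if and only if $2c\ge\mathsf Q$. Even then, its capacity region is strictly smaller than with two-sided feedback (Theorem 6).
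3. When user 1's rate is at most $c$, one-sided feedback retains a fraction $1-1/e$ of the amount by which the two-sided sum rate exceeds user 2's single-user capacity (Theorem 7). The constant is sharp for linear codes.

The achievable schemes combine ideas from [5] and [7]. That retransmission limits what another receiver overhears is also used for secrecy in [8]. The main novelty is in the converses. The linear one is related in spirit to the iterated subspace intersections used for exact-repair storage codes [9].

*Paper Organization.* Section II gives the model and known results. Section III proves the bounds and their consequences. Section IV evaluates them for two-level fading and for a Gaussian channel. Section V lists what remains open.

## II. System Model and Known Capacity Results

In each slot the transmitter sends packets $X_1,\dots,X_{\mathsf Q}\in\mathbb F^L$, where $\mathbb F$ is a finite field. User $k\in\{1,2\}$ receives $Y_k=X^{N_k}:=(X_1,\dots,X_{N_k})$, with $N_k\in[0:\mathsf Q]$. The state $S=(N_1,N_2,F)$ takes finitely many values, is i.i.d. over slots, and is independent of the messages. The component $F$ is fed back, and **we assume throughout that $F$ determines $N_1$**. The extreme cases are:

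1. one-sided feedback, $F=N_1$;
2. two-sided feedback, $F=(N_1,N_2)$.

The messages $W_1,W_2$ are independent and uniform. The input in slot $t$ is a function of $(W_1,W_2,F^{t-1})$. As in [4], user $k$ decodes $W_k$ from $(Y_k^n,S^n)$. Rates and entropies are measured in packets. The capacity region $\mathcal C$ is the closure of the rate pairs achievable with vanishing error probability.

A code is *linear* if the messages are vectors over $\mathbb F$ and each of the $L$ symbols of each packet is a linear form in them. The coefficients may be arbitrary functions of the past feedback. The corresponding region is $\mathcal C_{\rm lin}$.

Write
$$p_q=\Pr[N_1\ge q],\quad s_q=\Pr[N_2\ge q],\quad m_q=\Pr[\max(N_1,N_2)\ge q],\quad e_q(F)=\Pr[N_2<q\mid F].$$
Let $c$ be the largest integer with $\min(N_1,N_2)\ge c$ almost surely. Layers $q\le c$ are *reliable* and the others are *fading*.

Without feedback, the capacity region is given by $\omega_1R_1+\omega_2R_2\le\sum_q\max(\omega_1p_q,\omega_2s_q)$ for all $\omega_1,\omega_2\ge0$ [3]. If the transmitter knows all states in advance, the sum capacity is $\sum_q m_q$ [4].

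**Theorem 1 (outer bound: from [4]).** *Every pair in $\mathcal C$ satisfies, for all $\omega\ge0$,*
$$\omega R_1+R_2\le\sum_q\max(\omega m_q,s_q),\tag{1}$$
$$R_1+\omega R_2\le\sum_q\max(p_q,\omega m_q).\tag{2}$$

*Proof.* We give a direct proof because its steps are needed later. Fano's inequality gives $nR_k\le I(W_k;Y_k^n|S^n)+o(n)$. With $H_k:=H(Y_k^n|W_2,S^n)$, it follows that
$$nR_1\le H_1+o(n),\qquad nR_2\le n\mathbb E[N_2]-H_2+o(n).\tag{3}$$
Put $h_{t,q}=H(X_{t,q}|X_t^{q-1},Y_1^{t-1},Y_2^{t-1},W_2,S^{t-1})\in[0,1]$. The current state is independent of the current input and of the past. Hence $H_1\le H(Y_1^n,Y_2^n|W_2,S^n)=\sum_{t,q}m_qh_{t,q}$ and $H_2\ge\sum_{t,q}s_qh_{t,q}$. Therefore
$$\omega H_1-H_2\le n\sum_q(\omega m_q-s_q)^+ .\tag{4}$$
Since $\mathbb E[N_2]=\sum_qs_q$, (3) and (4) give (1). Exchanging the users gives (2). ∎

## III. Capacity of the LPE-BC with One-Sided Feedback

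A *retransmission rule* $\sigma$ handles a single packet, using a different slot for each attempt. Given the feedback from its earlier attempts, it either sends the packet on a layer of its choice or abandons it. It stops once user 1 has received the packet, and it makes a bounded number of attempts. Let

- $d_\sigma$ be the probability that user 1 receives the packet;
- $\ell_\sigma$ be the probability that user 2 receives it at least once;
- $n_{\sigma,q}$ be the expected number of attempts on layer $q$.

A *schedule* assigns rates $x_\sigma\ge0$ to finitely many rules, subject to $\sum_\sigma x_\sigma n_{\sigma,q}\le1$ for every $q$. A randomized rule amounts to a mixture of such rules. Define $\mathcal R_{\rm ARQ}$ as the closure of the nonnegative pairs for which some schedule satisfies
$$R_1\le\sum_\sigma x_\sigma d_\sigma,\qquad R_2\le\mathbb E[N_2]-\sum_\sigma x_\sigma\ell_\sigma.\tag{5}$$
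Every schedule has $\sum x_\sigma d_\sigma\le \mathbb E[N_1]$ and $\sum x_\sigma\ell_\sigma\le\mathbb E[N_2]$.

### Outer Bounds

Both converses use the following standard property of submodular functions [10].

**Lemma 1.** *Let $g$ be submodular on the subsets of a finite set. Let $I$ be a random subset with $\Pr[i\notin I]=\tau_i$. Then*
$$\mathbb E[g(I)]\ge\int_0^1g(\{i:\tau_i\le\phi\})\,d\phi .$$

*Proof.* Number the elements so that $\tau_1\le\tau_2\le\cdots$, and put $\Delta_i=g([i])-g([i-1])$. Submodularity gives $g(I)\ge g(\emptyset)+\sum_{i\in I}\Delta_i$. The mean of the right side is $g(\emptyset)+\sum_i(1-\tau_i)\Delta_i$, which equals the integral. ∎

**Theorem 2 (linear codes: new outer bound).** *For every state law, field and packet length, $\mathcal C_{\rm lin}\subseteq\mathcal R_{\rm ARQ}$.*

The transmitter does not know which subspace user 2 has overheard. The proof replaces this random subspace by a chain of subspaces determined by the feedback. The layers of a slot form a second chain. In a basis adapted to both chains, the slot can be compared with a set of uncoded retransmissions.

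*Proof.* **Step 1: prices.** The region $\mathcal R_{\rm ARQ}$ is compact, convex and closed under decreasing either rate. It therefore suffices to prove, for each $\omega\ge0$, that
$$\omega R_1+R_2\le\mathbb E[N_2]+\Psi,\qquad \Psi:=\sup_{\text{schedules}}\sum_\sigma x_\sigma(\omega d_\sigma-\ell_\sigma).$$
This optimization has a finite value and $\mathsf Q$ constraints, all strict at $x=0$. Lagrange duality gives prices $\lambda_q\ge0$ such that $\sum_q\lambda_q=\Psi$ and $\omega d_\sigma-\ell_\sigma\le\sum_q\lambda_qn_{\sigma,q}$ for every rule. For $\theta\in[0,1]$ define
$$v(\theta)=\sup_\sigma\Big(\omega d_\sigma-\theta\ell_\sigma-\sum_q\lambda_qn_{\sigma,q}\Big).$$
The function $v$ is nonincreasing. Since a rule may make no attempt, $v\ge0$ and $v(1)=0$.

Consider the rule that first uses layer $q$ and, if user 1 misses the packet, continues with a rule $\sigma_F$ chosen from the feedback. User 2 receives the packet with probability $s_q+\mathbb E[1\{N_1<q\}e_q(F)\ell_{\sigma_F}]$. Optimizing each $\sigma_F$ gives
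$$\omega p_q-\theta s_q+\mathbb E\big[1\{N_1<q\}\,v(\theta e_q(F))\big]-v(\theta)\le\lambda_q.\tag{6}$$
We add a dummy layer $\mathsf Q+1$ with $p_{\mathsf Q+1}=s_{\mathsf Q+1}=\lambda_{\mathsf Q+1}=0$ and $e_{\mathsf Q+1}=1$. Inequality (6) holds for it too.

**Step 2: filtrations.** Fix a linear code, and let $\mathcal U$ be the space of linear forms in $W_1$. In slot $t$, let $\mathcal V_q$ be the span of the $W_1$-parts of the symbols on layers $1,\dots,q$. Put $\mathcal V_0=0$ and $\mathcal V_{\mathsf Q+1}=\mathcal U$. This chain is determined by $F^{t-1}$. The two users accumulate the spaces
$$\mathcal Y_t=\mathcal Y_{t-1}+\mathcal V_{N_{1,t}},\qquad\mathcal Z_t=\mathcal Z_{t-1}+\mathcal V_{N_{2,t}},\qquad \mathcal Y_0=\mathcal Z_0=0 .$$
By linearity, $LH_1=\mathbb E[\dim\mathcal Y_n]$ and $LH_2=\mathbb E[\dim\mathcal Z_n]$.

A basis $(b_i)$ with *levels* $\theta_i\in[0,1]$ defines the *filtration* $\mathcal A_\phi=\operatorname{span}\{b_i:\theta_i\le\phi\}$, $\phi\in[0,1]$. The filtration determines the multiset of levels. We use the elementary fact that any two finite chains of subspaces have a common *adapted* basis, meaning that every member of either chain is spanned by a subset of that basis.

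We construct filtrations $\mathcal A^t$ of $\mathcal U$, each determined by $F^t$. In $\mathcal A^0$ all levels equal 1. In slot $t$, choose a basis $(b_i)$ adapted to both $\mathcal A^{t-1}$ and $(\mathcal V_q)$. Let $\theta_i$ be the level of $b_i$, and let $q_i$ be the least $q$ with $b_i\in\mathcal V_q$. Define $\mathcal A^t$ by giving $b_i$ the new level $\theta_ie_{q_i}(F_t)$.

**Step 3: user 2.** We claim that, for every subspace $\mathcal T\subseteq\mathcal U$,
$$\mathbb E[\dim(\mathcal Z_t+\mathcal T)\mid F^t]\ge\int_0^1\dim(\mathcal A^t_\phi+\mathcal T)\,d\phi.\tag{7}$$
This is an equality at $t=0$. For the induction step, condition on $F^t$. Then $\mathcal Z_{t-1}$ is independent of $N_{2,t}$ and has the same law as given $F^{t-1}$. Apply the induction hypothesis to $\mathcal T+\mathcal V_j$ for each value $j$ of $N_{2,t}$. The left side of (7) is then at least
$$\mathbb E\big[\dim(\mathcal A^{t-1}_U+\mathcal V_{N_{2,t}}+\mathcal T)\mid F^t\big],$$
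where $U$ is an independent uniform variable on $[0,1]$.

The space $\mathcal A^{t-1}_U+\mathcal V_{N_{2,t}}$ is spanned by a random subset of the basis. It omits $b_i$ exactly when $U<\theta_i$ and $N_{2,t}<q_i$, which has probability $\theta_ie_{q_i}(F_t)$. Lemma 1, applied to $g(I)=\dim(\operatorname{span}\{b_i:i\in I\}+\mathcal T)$, proves (7).

Take $\mathcal T=0$. The right side of (7) increases in slot $t$ by $\sum_i\theta_i(1-e_{q_i}(F_t))$. Hence
$$\mathbb E[\dim\mathcal Z_n]\ge\sum_t\mathbb E[J_t],\qquad J_t:=\sum_i\theta_is_{q_i}.\tag{8}$$

**Step 4: user 1.** Let $\Phi_t$ be the sum of $v$ over the levels of the image of $\mathcal A^t$ in $\mathcal U/\mathcal Y_t$. Then $\Phi_0=0$ and $\Phi_n\ge0$.

In $\mathcal U/\mathcal Y_{t-1}$, choose a basis $(\bar b_j)$ adapted to the images of $\mathcal A^{t-1}$ and $(\mathcal V_q)$. Define its levels $\bar\theta_j$ and layer indices $\bar q_j$ as before. For each $q\le\mathsf Q$, at most $L$ indices have $\bar q_j=q$. We need three relations.

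First,
$$\dim\mathcal Y_t-\dim\mathcal Y_{t-1}=\#\{j:\bar q_j\le N_{1,t}\}.\tag{9}$$

Second,
$$\sum_{i:q_i=q}\theta_i=\int_0^1\big[\dim(\mathcal A^{t-1}_\phi+\mathcal V_q)-\dim(\mathcal A^{t-1}_\phi+\mathcal V_{q-1})\big]d\phi .$$
Adding $\mathcal Y_{t-1}$ to both subspaces cannot increase the integrand, and it turns the integral into $\sum_{j:\bar q_j=q}\bar\theta_j$. Thus
$$J_t\ge\sum_j\bar\theta_js_{\bar q_j}.\tag{10}$$

Third, the image of $b_i$ is a combination of vectors $\bar b_j$ with $\bar\theta_j\le\theta_i$ and $\bar q_j\le q_i$. Since $e_q$ is nondecreasing in $q$, the image of $\mathcal A^t_\phi$ lies in the span of those $\bar b_j$ with $\bar\theta_je_{\bar q_j}(F_t)\le\phi$. Passing to $\mathcal U/\mathcal Y_t$ removes the vectors with $\bar q_j\le N_{1,t}$. The image of $\mathcal A^t_\phi$ in that quotient therefore has dimension at most
$$\#\{j:\bar q_j>N_{1,t},\ \bar\theta_je_{\bar q_j}(F_t)\le\phi\}.$$
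So, after sorting, its levels are termwise at least the numbers $\bar\theta_je_{\bar q_j}(F_t)$ with $\bar q_j>N_{1,t}$. As $v$ is nonincreasing,
$$\Phi_t\le\sum_j1\{N_{1,t}<\bar q_j\}\,v\big(\bar\theta_je_{\bar q_j}(F_t)\big).\tag{11}$$

**Step 5: summation.** Combine (9)–(11) with $\Phi_{t-1}=\sum_jv(\bar\theta_j)$, and apply (6) to each $j$. This gives
$$\mathbb E\big[\omega(\dim\mathcal Y_t-\dim\mathcal Y_{t-1})-J_t+\Phi_t-\Phi_{t-1}\mid F^{t-1}\big]\le\sum_j\lambda_{\bar q_j}\le L\Psi.$$
Summing over $t$ and using (8) yields $\omega H_1-H_2\le n\Psi$. The theorem follows from (3). ∎

For nonlinear codes there are no adapted bases, but Lemma 1 can still be applied to whole slots.

**Theorem 3 (all codes: new outer bound).** *Suppose that*
$$P_{N_2|F}=\alpha P_{N'|F}+(1-\alpha)P_{N''|F},\qquad\alpha\in[0,1],$$
*where $N'$ stochastically dominates $N''$ given each value of $F$. Define $m'_q,s'_q$ and $m''_q,s''_q$ with $N'$ and $N''$ in place of $N_2$. Then every pair in $\mathcal C$ satisfies, for all $\omega',\omega''\ge0$,*
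$$\big(\alpha\omega'+(1-\alpha)\omega''\big)R_1+R_2\le\alpha\sum_q\max(\omega'm'_q,s'_q)+(1-\alpha)\sum_q\max(\omega''m''_q,s''_q).\tag{12}$$

*Proof.* Couple $N'_t\ge N''_t$ given $F_t$, independently over slots. Let $I\subseteq[n]$ contain each slot with probability $\alpha$, independently of everything else. We may take $N_{2,t}=N'_t$ for $t\in I$ and $N_{2,t}=N''_t$ otherwise. The set function
$$g(T)=H\Big((X_t^{N'_t})_{t\in T},\,(X_t^{N''_t})_{t\in[n]}\;\Big|\;W_2,(F_t,N'_t,N''_t)_{t\in[n]}\Big)$$
is submodular. The inputs depend only on the messages and $F^n$, and not on $I$. Hence $H_2=\mathbb E[g(I)]$, and Lemma 1 gives
$$H_2\ge\alpha g([n])+(1-\alpha)g(\emptyset).$$

The numbers $g([n])$ and $g(\emptyset)$ are the values of $H_2$ when the same encoder is used on the channels with $N'$ and $N''$. The value of $H_1$ is the same on all three channels. Inequality (4) does not require decodability. Apply it to the two new channels with weights $\omega'$ and $\omega''$, average, and use (3). ∎

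Note that (12) can improve on (1) only when $\omega'\ne\omega''$.

### Inner Bounds

**Theorem 4 (linear codes: achievable pairs).** *A nonnegative pair $(R_1,R_2)$ belongs to $\mathcal C_{\rm lin}$ in each of the following cases.*

*(a) It lies in $\mathcal R_{\rm ARQ}$ and $R_1+R_2\le\mathbb E[N_1]$. In this case user 1 can decode both messages.*

*(b) It lies in $\mathcal R_{\rm ARQ}$ and $R_1\le c$.*

*(c) It satisfies (2), $2c\ge\mathsf Q$ and $R_1\ge\mathsf Q-c$.*

*Proof.* The letters $a$ and $b$ denote independent, uniformly random linear combinations of the packets of $W_1$ and $W_2$, respectively. A user decodes with high probability if it collects such combinations at a rate above its message rate. A *position* is a pair (slot, layer).

For (a) and (b), by closure it suffices to treat a pair satisfying (5). Scale the schedule down so that $\sum x_\sigma d_\sigma=R_1$. Use $B$ blocks of $n$ slots. In each block, start $\lfloor(1-\delta)x_\sigma n\rfloor$ new packets $a$ under rule $\sigma$. A packet makes one attempt per block, in a position of its own on the prescribed layer. A bounded number of extra blocks lets the last packets finish.

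Positions are assigned at the start of each block, so each packet sees i.i.d. states. Slots are independent and carry at most $\mathsf Q$ packets each. By the law of large numbers and induction over blocks, with high probability all counts below are within $o(n)$ of their means and no layer is overloaded. We let $n\to\infty$, then $B\to\infty$, then $\delta\to0$, and state the counts per slot.

(a) Every position carries a new $b$, plus the scheduled $a$ if there is one. User 1 receives $\mathbb E[N_1]$ positions, of which $R_1$ contain an $a$. It decodes $W_2$ from the others, removes the $b$'s and decodes $W_1$.

User 2 receives $\mathbb E[N_2]$ independent linear forms in the $a$'s and $b$'s. They involve $\sum x_\sigma\ell_\sigma$ distinct $a$'s. Eliminating these leaves at least $\mathbb E[N_2]-\sum x_\sigma\ell_\sigma\ge R_2$ independent forms in the $b$'s. These are again independent uniform combinations of $W_2$.

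(b) Use the fading layers as in (a). An attempt on a reliable layer carries $a$ alone. Whenever user 1 receives $a+b$ on a fading layer, send that $b$ on a reliable layer in the next block. Each delivered packet then uses exactly one reliable position. This is feasible because $R_1\le c$ and the reliable layers are interchangeable. The remaining reliable positions carry new $b$'s.

User 1 recovers every delivered $a$. The forms sent for one packet are $a+b_1,\dots,a+b_j$ and at most one of $a$ and $b_j$. They are linearly independent, so the count for user 2 is as in (a).

(c) By comparison of support functions, (2) holds if and only if some $\beta\in[0,1]^{\mathsf Q}$ satisfies $R_1\le\sum_q(1-\beta_q)p_q$ and $R_2\le\sum_q\beta_qm_q$. With $y=\sum_{q\le c}\beta_q$, these conditions read
$$R_1\le c-y+\sum_{q>c}(1-\beta_q)p_q,\qquad R_2\le y+\sum_{q>c}\beta_qm_q.\tag{13}$$
For $q>c$, increasing $\beta_q$ by $\eta$ and decreasing $y$ by $\eta p_q$ preserves (13). We may thus assume that $y=0$ or that $\beta_q=1$ for all $q>c$. In both cases
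$$y+\sum_{q>c}\beta_q\le c.\tag{14}$$
In the first case this follows from $2c\ge\mathsf Q$. In the second it follows from $\mathsf Q-c\le R_1\le c-y$.

On a fraction $\beta_q$ of fading layer $q$, send $a+b$ with both terms new. In the next block, use one reliable position to send $b$ if user 1 received $a+b$, and to send $a$ otherwise. User 1 always learns $a$. User 2 learns $b$ if either user received $a+b$, which has probability $m_q$. A further $y$ reliable positions per slot carry new $b$'s, which is possible by (14). All other positions carry new $a$'s. This achieves (13). ∎

### Capacity Results

**Theorem 5 (linear capacity region).**

*(i) If $2c\ge\mathsf Q$, then $\mathcal C_{\rm lin}$ is the set of pairs in $\mathcal R_{\rm ARQ}$ that satisfy (2). Moreover, $\mathcal C$ and $\mathcal C_{\rm lin}$ coincide for $R_1\ge\mathsf Q-c$.*

*(ii) For every state law, if user 1 must decode both messages, the linear capacity region is the set of pairs in $\mathcal R_{\rm ARQ}$ with $R_1+R_2\le\mathbb E[N_1]$.*

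*Proof.* (i) The converse follows from Theorems 1 and 2. Every pair has $R_1\le c$ or $R_1\ge\mathsf Q-c$, so Theorem 4(b) or 4(c) applies. Case (c) needs only (2), which holds for all codes.

(ii) The sum constraint is the single-user bound for user 1. Theorems 2 and 4(a) give the rest. ∎

The next result applies to all codes and identifies $2c\ge\mathsf Q$ as an exact threshold.

**Theorem 6 (all codes: reaching the noncausal sum capacity).** *Let $c<\mathsf Q$, let $N_1$ and $N_2$ be independent, and let $0<p_q,s_q<1$ for all $q>c$. Put $\mu=\sum_{q>c}m_q$, so that $\mu<\mathsf Q-c$. A pair with $R_1+R_2=c+\mu$ is achievable*

- *with two-sided feedback if and only if $R_1\ge\mu$ and $R_2\ge\mu$;*
- *with one-sided feedback if and only if $R_1\ge\mathsf Q-c$ and $R_2\ge\mu$.*

*Hence one-sided feedback attains the sum rate $c+\mu$ if and only if $2c\ge\mathsf Q$. Whenever $c\ge\mu$, its capacity region is strictly smaller than the two-sided one.*

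*Proof.* On the fading layers, $m_q>\max(p_q,s_q)$. For small $\delta>0$, (2) gives $R_1+(1-\delta)R_2\le c+(1-\delta)\mu$, which forces $R_2\ge\mu$. Likewise (1) forces $R_1\ge\mu$.

Now let $F=N_1$, and let $\nu$ be the law of $N_2$. Fix $\eta\in(0,1)$. Let $\nu'$ be the mixture of the point mass at $\mathsf Q$, with weight $1-\eta$, and $\nu$, with weight $\eta$. With $\alpha=s_{\mathsf Q}$, the measure $\nu''=(\nu-\alpha\nu')/(1-\alpha)$ is a probability law dominated stochastically by $\nu'$. For $q>c$ we have $m'_q>s'_q\ge1-\eta$.

Apply Theorem 3 with $\omega'=1-\delta$ and $\omega''=1$. For small $\delta$ it gives
$$(1-\alpha\delta)R_1+R_2\le c+\mu-\alpha\delta\sum_{q>c}m'_q .$$
Thus $R_1\ge(1-\eta)(\mathsf Q-c)$. Letting $\eta\to0$ proves necessity.

For sufficiency, note that $R_2\ge\mu$ means $R_1\le c$. With one-sided feedback, apply Theorem 4(c); the pair satisfies (13) with $y=c-R_1$ and $\beta_q=1$ for $q>c$.

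With two-sided feedback, let $\sigma_q$ send a packet once on layer $q$, and resend it on a reliable layer exactly when user 2 alone received it. This rule has $d=m_q$ and $\ell=s_q$. Use each $\sigma_q$, $q>c$, at rate 1. Send the remaining rate $R_1-\mu$ directly on reliable layers, and apply Theorem 4(b). ∎

The loss from one-sided feedback is nevertheless limited. Define
$$G(R_1)=\max\Big\{\sum_qu_q(m_q-s_q):u\in[0,1]^{\mathsf Q},\ \sum_qu_qm_q\le R_1\Big\}.$$

**Theorem 7 (cost of a silent user).** *For any law of $(N_1,N_2)$ and any $R_1\le c$, the largest sum rate with two-sided feedback is $\mathbb E[N_2]+G(R_1)$. With one-sided feedback, linear codes achieve the sum rate $\mathbb E[N_2]+(1-1/e)G(R_1)$ at the same $R_1$.*

*Proof.* Linear programming duality gives
$$G(R_1)=\min_{0\le\omega\le1}\Big[(1-\omega)R_1+\sum_q(\omega m_q-s_q)^+\Big],$$
so the upper bound follows from (1). Take an optimal $u$ supported on the fading layers, and put $x=\sum_qu_qm_q$. In both schemes below, the rate $R_1-x$ is sent directly on reliable layers, and Theorem 4(b) is applied. We may assume $x>0$.

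With two-sided feedback, use the rule $\sigma_q$ of the previous proof at rate $u_q$.

With one-sided feedback, use the following rule at rate $x$. Plan a Poisson number of attempts with mean $\sum_qu_q/x$, choosing their layers independently in proportion to $u_q$. If all attempts fail, use a uniformly chosen reliable layer. Then $d=1$, and $n_q\le u_q/x$ for $q>c$.

The number of planned attempts that would reach at least one user is Poisson with mean 1. If there is such an attempt, the first one reaches user 1 alone with probability $G(R_1)/x$. In that case user 2 never sees the packet. Hence $x(d-\ell)\ge(1-1/e)G(R_1)$. Truncating the Poisson variable costs an arbitrarily small amount. ∎

## IV. Numerical Evaluations

*Example 1 (two-level fading).* Let $N_1,N_2\in\{c,\mathsf Q\}$ be independent, and let $F=N_1$. Put
$$D=\mathsf Q-c,\qquad p=\Pr[N_1=\mathsf Q],\qquad\bar p=1-p,\qquad\epsilon=\Pr[N_2=c].$$
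Assume $1\le D\le c$ and $0<p,\epsilon<1$. We show that, for $R_1\le c$, the linear capacity region is
$$R_1+R_2\le\mathbb E[N_2]+\gamma_rR_1+Dp\,\epsilon^{r+1},\qquad r=0,1,2,\dots,\tag{15}$$
where $\gamma_r=\sum_{i=1}^rp\,\bar p^{\,i-1}(\epsilon^i-\epsilon^{r+1})<1$.

A rule makes up to $j$ attempts on fading layers, and then either uses a reliable layer or abandons the packet. Its expected number of fading attempts is $n_j=\sum_{i=1}^j\bar p^{\,i-1}$. By Theorem 2, (15) is necessary once we show that every rule has
$$(1-\gamma_r)d-\ell-p\,\epsilon^{r+1}n_j\le0 .$$
For rules of the first kind, the left side is $\sum_{i\le j}p\,\bar p^{\,i-1}(\epsilon^i-\epsilon^{r+1})-\gamma_r$. This is at most zero, with equality for $j=r$ and $j=r+1$. For rules of the second kind it is
$$\sum_{i\le j}\bar p^{\,i-1}\big[(1-\gamma_r)p-(1-\epsilon)\epsilon^{i-1}-p\,\epsilon^{r+1}\big].$$
The bracket increases with $i$, so the sum is largest at $j=0$ or as $j\to\infty$. That limit is the same as for rules of the first kind, so it is at most zero.

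Conversely, use the first kind of rule with $j\ge1$ at rate $R_1=D/n_j$. This meets inequalities $j-1$ and $j$ of (15) with equality. Time sharing among these points and $(0,\mathbb E[N_2])$, together with direct use of the reliable layers, gives the whole boundary. The numbers $\gamma_r$ are strictly increasing, so the region has infinitely many corner points.

Three of these constraints hold for all codes. The case $r=0$ and the limit $r\to\infty$ are instances of (1). For $r=1$, apply Theorem 3 with $\alpha=1-\epsilon$, $\omega'=1-p\epsilon$ and $\omega''=1$, and with the following components:

- if $N_1=\mathsf Q$, both $N'$ and $N''$ have the law of $N_2$;
- if $N_1=c$, then $N'=\mathsf Q$ and $N''=c$.

On the fading layers, $m'_q=1$, $s'_q=1-p\epsilon$ and $m''_q=p$, and (12) becomes (15) with $r=1$. With Theorem 5, this determines the capacity region over all codes for every $R_1$ outside the interval $\big(pD,\,D/(2-p)\big)$.

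The constant in Theorem 7 is sharp for linear codes. Take $c=D=1$, $\epsilon=1-1/j$ with $j\ge2$, and $R_1=1/n_j$, and write $m=1-\bar p\epsilon$. The largest linear sum rate exceeds $\mathbb E[N_2]$ by $R_1p\epsilon(1-(\bar p\epsilon)^j)/m$, while $G(R_1)=p\epsilon\min(1,R_1/m)$. As $p\to0$ we have $R_1/m\to1$. The ratio therefore tends to $1-(1-1/j)^j$, which approaches $1-1/e$.

Table I evaluates the regions for $c=1$, $\mathsf Q=2$ and $p=\epsilon=1/2$.

**Table I. Largest $R_2$ for a given $R_1$.** The starred entry is proved optimal among linear codes. All other entries are optimal among all codes.

| $R_1$ | $1/2$ | $4/7$ | $2/3$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| No feedback | $1$ | $13/14$ | $5/6$ | $3/4$ | $1/2$ |
| One-sided | $7/6$ | $125/112^{*}$ | $25/24$ | $31/32$ | $3/4$ |
| Two-sided | $7/6$ | $47/42$ | $19/18$ | $1$ | $3/4$ |

*Example 2 (Gaussian fading).* Let $Y_k=2^{LN_k}X+Z_k$, with real input of average power at most 1 and standard Gaussian noise. Let $N_1,N_2$ be independent and uniform on $\{1,2\}$, as in Table I. Only states are fed back, and rates are now in bits. We show that, as $L\to\infty$, two-sided feedback achieves $(\tfrac34L,L)-o(L)$, whereas every code with one-sided feedback satisfies
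$$\tfrac78R_1+R_2\le\tfrac{13}8L+O(1).\tag{16}$$
The two-sided pair violates (16) by $L/32-o(L)$.

For achievability, fix a binary two-sided code from Theorem 4(b) with length $n$, rates near $(3/4,1)$ and error probability at most $\delta$. Its coefficients are scalars, so the same code works for every packet length. Represent the packets by integers $0\le u_q<2^{L-g}$ and send $X=\sum_qu_q2^{g-qL}\in[0,1)$.

Rounding $Y_k$ to the nearest multiple of $2^g$ recovers the first $N_k$ packets unless $|Z_k|\ge2^{g-1}-1$. A value of $g$ independent of $L$ makes all $2n$ roundings succeed with probability at least $1-\delta$. By Fano's inequality, an outer code for each user then retains a fraction $1-2\delta-o(1)$ of the rate. Finally let $\delta\to0$.

For (16), let $\bar Y_k$ consist of the first $LN_k$ binary digits of the fractional part of $X$. These are the outputs of an LPE-BC with $L$-bit packets, and
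$$I(W_k;Y_k^n|S^n)\le I(W_k;\bar Y_k^n|S^n)+H(\lfloor X\rfloor^n)+I(X^n;Y_k^n\mid\lfloor X\rfloor^n,\bar Y_k^n,S^n).$$
The second term is $O(n)$ by the power constraint. The third is at most $n/2$, because the remaining signal lies in an interval of length 1. Both bounds are uniform in $L$. Thus (3) holds for $\bar Y_1,\bar Y_2$ up to $O(n)$ bits, and the proof of Theorem 3 gives (16).

## V. Conclusions

Among linear codes, uncoded retransmission across layers causes the least interference at a silent user, for every fading law. This determines the linear capacity region of the two-user LPE-BC with one-sided feedback when at least half of the layers are reliable, and for all laws when the reporting user decodes both messages. A bound for all codes shows that the equivalence of one-sided and two-sided feedback on a single layer does not extend to layered or Gaussian fading.

Two gaps remain. For private messages with $2c<\mathsf Q$, the bounds determine only part of the linear region. Also, the proof of Theorem 2 relies on adapted bases, and we do not know whether its conclusion holds for nonlinear codes. The first undecided case is inequality (15) with $r=2$.
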